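# Unimodality of Dirichlet Posterior Densities of Moments and a Sharp Multivariate Ibragimov Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have a log-concave density on $\mathbb R^d$ and let $W$ be an independent vector which is $\theta$-unimodal in the sense of Olshen and Savage (1970). It is shown that all upper level sets of the density of $X+W$ are connected whenever $\theta\le\theta_*=0.3977\ldots$, the root of an explicit equation. No symmetry is assumed, and the constant is best possible in every dimension $d\ge2$.

It follows that, under a Dirichlet prior with $\alpha(\mathbb R)\le\theta_*$, every HPD region for the first $s$ moments is connected. This holds for every base measure under which the moments exist and every sample with at least $s+1$ distinct values. The same is true for mixtures of Dirichlet priors of common total mass, and for that class the constant is again sharp.

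*Key words and phrases.* Dirichlet priors, Bayesian bootstrap, multivariate B-splines, HPD regions, strong unimodality.

## 1 Introduction

A posterior density of several parameters is usually reported through its mode and its highest posterior density (HPD) regions. Such a summary is most useful when the density has one peak. For the first $s$ moments of an unknown law $P$ with a Dirichlet prior of index $\alpha$, Gasparini (1994) settles this point in the limit $\alpha(\mathbb R)\to0$, the Bayesian Bootstrap (BB) of Rubin (1981). The limiting density is a multivariate B-spline. It is log-concave, so its HPD regions are convex.

Log-concavity can be destroyed by an arbitrarily small prior mass. Take $s=1$, observations 0 and 1, and $\alpha=\theta\delta_R$ with $R>1$ and $0<\theta<1$. The posterior density of the mean is proportional to
$$\Big(\frac{\mu}{R}\Big)^\theta-\Big(\frac{(\mu-1)_+}{R-1}\Big)^\theta,\qquad 0<\mu<R,$$
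and has infinite slope at $\mu=1$. The shape of the limit therefore does not tell us the shape of the posteriors it is meant to represent.

Cifarelli and Regazzini (1990) give the exact law of one Dirichlet mean. For vectors of means, Regazzini, Guglielmi and Di Nunno (2002) give inversion formulae and Lijoi and Regazzini (2004) prove absolute continuity. These results do not describe the modes.

The underlying problem concerns convolutions. On the line, Ibragimov (1956) proves that a log-concave density convolved with a unimodal law is unimodal, and Yamazato (1978) proves that self-decomposable laws, among them the means of gamma processes, are unimodal. The multivariate counterparts of Anderson (1955), Kanter (1977) and Wolfe (1978) require central symmetry; see Dharmadhikari and Joag-dev (1988). O'Hara (2012) proves uniqueness of the maximum for certain Riesz potentials of a convex body, where the kernel is rotation invariant. In the moment problem neither factor has any symmetry.

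The main result of this paper is an Ibragimov theorem which needs no symmetry. A random vector is $\theta$-unimodal if it has the law of $U^{1/\theta}Z$, with $U$ uniform on $(0,1)$ and independent of $Z$. On the line, $\theta=1$ gives ordinary unimodality about 0, so Ibragimov's theorem covers all $\theta\le1$. We show that in every dimension $d\ge2$ the exact range is $\theta\le\theta_*$, where $\theta_*=0.3977\ldots$ is the root in $(0,1)$ of
$$\sum_{j=0}^\infty\frac{(1-\theta)^j}{j!\,(j+\theta-1)}=0. \tag{1}$$

Dirichlet posterior densities of moments consequently have one peak whenever $\alpha(\mathbb R)\le\theta_*$, however strongly the prior conflicts with the data. For mixtures of Dirichlet priors the bound cannot be raised. For a single Dirichlet prior it is proved only to be sufficient.

Section 2 collects definitions and known facts. Section 3 proves two inequalities along segments, and Section 4 derives the convolution theorem and its sharpness. Section 5 returns to posterior densities.

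## 2 Dirichlet priors and notions of unimodality

Write $\mathcal D(\alpha)$ for the Dirichlet process with finite nonzero index $\alpha$, and $G_a$ for a gamma variable with shape $a$ and scale 1, with $G_0=0$. For a measurable function $\psi$ with values in $\mathbb R^s$, put $\boldsymbol\mu(P)=\int\psi\,dP$. The moments correspond to $\psi(y)=(y,\dots,y^s)$. Under $\mathcal D(\alpha)$, the integral exists almost surely if and only if
$$\int\log(1+|\psi|)\,d\alpha<\infty \tag{2}$$
(Feigin and Tweedie, 1989).

**Theorem 1 (Ferguson, 1973)** *Under the prior $\mathcal D(\alpha)$, the posterior given $y_1,\dots,y_n$ is $\mathcal D(\alpha+\sum\delta_{y_i})$. A gamma random measure with shape measure $\beta$ is the product of its total mass and an independent $\mathcal D(\beta)$ process.*

The points $\mathbf x_i=\psi(y_i)$ are called the knots. If they do not lie in a hyperplane, the density of $\boldsymbol\mu(P)$ under $\mathcal D(\sum\delta_{y_i})$ is the B-spline $M$ with these knots.

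**Theorem 2 (Prékopa, 1973; Borell, 1974, 1975)** *Marginals of log-concave functions are log-concave. Linear images and weak limits of log-concave laws are log-concave. A log-concave law not supported by a hyperplane has a log-concave density.*

A log-concave density has a unique upper semicontinuous log-concave version, which is always the one used here. It has the form $e^{-V}$, where $V$ is convex and lower semicontinuous, and $V(x)\ge c|x|-C$ for some $c>0$ and $C$.

**Definition 1 (Olshen and Savage, 1970)** *A random vector is $\theta$-unimodal if it has the law of $U^{1/\theta}Z$, where $U$ is uniform on $(0,1)$ and $Z$ is any random vector independent of $U$.*

A $\theta$-unimodal vector is also $\theta'$-unimodal for $\theta'>\theta$. Indeed, a comparison of moments shows that $U^{1/\theta}$ has the law of $U^{1/\theta'}B$, where the independent factor $B$ equals 1 with probability $\theta/\theta'$ and is otherwise a copy of $U^{1/\theta}$. Since $G_\theta$ has the law of $U^{1/\theta}G_{\theta+1}$, the product of $G_\theta$ and any independent vector is $\theta$-unimodal.

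**Definition 2** *A density $F$ is single-peaked if every nonempty set $\{F\ge c\}$, $c>0$, is compact and can be contracted to a point within each of its open neighborhoods.*

Such sets are in particular connected. In the plane they also have no holes.

## 3 Two inequalities along segments

Fix $0<\theta<1$. For $H\in C^1[0,L]$, define the finite part integral
$$K(H;L)=\lim_{\varepsilon\to0}\Big[\int_\varepsilon^L z^{\theta-2}H(z)\,dz-\frac{H(0)\varepsilon^{\theta-1}}{1-\theta}\Big]. \tag{3}$$
Equivalently,
$$K(H;L)=\int_0^Lz^{\theta-2}\big(H(z)-H(0)\big)\,dz-\frac{H(0)L^{\theta-1}}{1-\theta}.$$
It is linear in $H$, and it is an ordinary integral when $H(0)=0$. For $c>0$,
$$\frac{\partial}{\partial L}K(H;L)=L^{\theta-2}H(L),\qquad K\big(H(c\,\cdot);L/c\big)=c^{1-\theta}K(H;L). \tag{4}$$

Put
$$k_\theta(\sigma)=K(e^{\sigma z};1)=\sum_{j\ge0}\frac{\sigma^j}{j!\,(j+\theta-1)} .$$
Then $k_\theta'(\sigma)=\int_0^1z^{\theta-1}e^{\sigma z}dz>0$, and
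$$(1-\theta)k_\theta(\sigma)=\sigma k_\theta'(\sigma)-e^\sigma. \tag{5}$$
With $b=1-\theta$, the left side of (1) is
$$k_\theta(1-\theta)=-\frac1b+\sum_{j\ge1}\frac{b^j}{j!\,(j-b)}.$$
This increases strictly from $-\infty$ to $+\infty$ as $b$ runs through $(0,1)$, and changes sign between $b=0.6022$ and $b=0.6023$. Thus $\theta_*$ is well defined, and
$$k_\theta(1-\theta)<0\quad\text{if and only if}\quad\theta>\theta_*. \tag{6}$$

Call $V:\mathbb R^d\to\mathbb R$ *regular* if it is smooth, has positive definite Hessian and bounded first and second derivatives, and satisfies $V(x)\ge c|x|-C$ with $c>0$.

Stationarity of a convolution is a condition on an average over segments. The first lemma turns it into a condition on each segment separately. The monotone coupling in the proof is familiar from inequalities of Prékopa type, and related integrals along rays occur in Ball (1988) and, with negative order, in Gardner and Zhang (1998).

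**Lemma 1** *Let $0<\theta<1$, let $V$ be regular and let $F(x)=E\exp\{-V(x+U^{1/\theta}Z)\}$. If $\nabla F(0)=0$, then*
$$K\big(e^{-V(zy)};1\big)\le0\qquad\text{for every }y\in\mathbb R^d.$$

*Proof.* We may assume $V(0)=0$. For $y\in\mathbb R^d$, set
$$m(y)=\int_0^1z^{\theta-1}e^{-V(zy)}dz,\qquad L_y=m(y)^{-1/\theta},\qquad D_y=y/L_y,\qquad v_y(z)=V(zD_y).$$
Then $\nu_y(dz)=z^{\theta-1}e^{-v_y(z)}dz$ is a probability measure on $[0,L_y]$. By (4), it suffices to prove that $K_y:=K(e^{-v_y};L_y)$ is nonpositive.

The inequality $1\le\int_0^\infty z^{\theta-1}e^{C-cz|D_y|}dz$ shows that $|D_y|$ is bounded in $y$. Hence $e^{-v_y(z)}-1\le C'\min(z,1)$, with $C'$ independent of $y$. Therefore $K^*:=\sup_yK_y$ is finite.

We claim that, for all $y$ and $w$,
$$\int D_w\cdot\nabla V(zD_y)\,\nu_y(dz)\le\theta K_y-K_w. \tag{7}$$
Let $\tau:[0,L_y]\to[0,L_w]$ be the increasing map which carries $\nu_y$ to $\nu_w$, so that
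$$\tau^{\theta-1}e^{-v_w(\tau)}\tau'=z^{\theta-1}e^{-v_y(z)}.$$
Both distribution functions are $\theta^{-1}z^\theta(1+O(z))$ near 0, so $\tau(z)=z+O(z^2)$. With $r=z\tau'/\tau$,
$$v_w(\tau)-v_y(z)=\log r+\theta\log\frac\tau z\le r-1+\theta\Big(\frac\tau z-1\Big).$$
Convexity of $V$ gives $\tau D_w\cdot\nabla V(zD_y)\le v_w(\tau)-v_y(z)+zv_y'(z)$. Consequently
$$D_w\cdot\nabla V(zD_y)\le\frac{zv_y'+r-\theta}{\tau}+\frac\theta z-\frac1\tau .$$
The first term on the right, multiplied by $z^{\theta-1}e^{-v_y}$, is the derivative of $-z^\theta e^{-v_y}/\tau$. Integrate over $[\varepsilon,L_y]$ and discard the negative boundary term at $L_y$. This gives
$$\int_\varepsilon^{L_y}D_w\cdot\nabla V(zD_y)\,\nu_y(dz)\le\frac{\varepsilon^\theta e^{-v_y(\varepsilon)}}{\tau(\varepsilon)}+\theta\int_\varepsilon^{L_y}z^{\theta-2}e^{-v_y}dz-\int_{\tau(\varepsilon)}^{L_w}z^{\theta-2}e^{-v_w}dz .$$
By (3) and the expansion of $\tau$, the right side equals
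$$\theta K_y-K_w+\varepsilon^{\theta-1}\Big(1+\frac{\theta}{1-\theta}-\frac1{1-\theta}\Big)+o(1).$$
The coefficient of $\varepsilon^{\theta-1}$ is zero, which proves (7).

The hypothesis $\nabla F(0)=0$ reads
$$E\Big[m(Z)\int\nabla V(zD_Z)\,\nu_Z(dz)\Big]=0.$$
Take the inner product with $D_w$ and apply (7). We obtain $K_w\le\theta K^*$ for every $w$. Hence $K^*\le\theta K^*$, and so $K^*\le0$. ∎

The second lemma resembles the variance inequality of Brascamp and Lieb (1976). Here, however, the weight need not be log-concave, and the function is centered at an endpoint instead of at its mean.

**Lemma 2** *Let $\theta=\theta_*$, and let $v\in C^2[0,1]$ satisfy $K(e^{-v};1)\le0$. Let $g\in C^1[0,1]$ and $a\in C[0,1]$ satisfy $g(0)=0$ and $a(0)>0$, and suppose that*
$$\begin{pmatrix}a&g'\\ g'&v''\end{pmatrix}$$
*is positive semidefinite on $[0,1]$. Then, with $\nu(z)=z^{\theta-1}e^{-v(z)}$,*
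$$\int_0^1g^2\nu\,dz<\int_0^1a\nu\,dz .$$

*Proof.* The idea is to compare $e^{-v}$, on each interval $[0,z]$, with a suitable exponential. Put $b=1-\theta_*$ and
$$N(\sigma)=-b\,K\big(e^{-\sigma(1-u)};1\big)=-b\,e^{-\sigma}k_\theta(\sigma),$$
where $u$ is the variable of integration. By (1), $N(b)=0$. Since $k_\theta$ is increasing, $N\ge0$ exactly on $(-\infty,b]$. Differentiation gives
$$N'+N=-be^{-\sigma}k_\theta'<0,\qquad N''-N=b\int_0^1u^{\theta-1}(2-u)e^{-\sigma(1-u)}du>0.$$
So $N$ is convex on $(-\infty,b]$, has negative derivative there, and maps this interval onto $[0,\infty)$. The tangent inequality $0=N(b)\ge N(\sigma)+(b-\sigma)N'(\sigma)$ yields
$$\frac{N(\sigma)}{N'(\sigma)}+b-\sigma\ge0,\qquad\sigma\le b. \tag{8}$$
Also, by (5),
$$\sigma N'(\sigma)=-b+(b-\sigma)N(\sigma). \tag{9}$$

For $0<z\le1$, set $\lambda(z)=-zv'(z)$ and
$$A(z)=-b\,z^be^{v(z)}K(e^{-v};z)=-b\,K\big(e^{v(z)-v(zu)};1\big).$$
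By (4), $K(e^{-v};z)$ increases with $z$. The hypothesis therefore gives $A\ge0$. Again by (4),
$$zA'=-b+(b-\lambda)A. \tag{10}$$
Define the $C^1$ function $\sigma(z)\le b$ by $N(\sigma(z))=A(z)$.

We next show that $\sigma\ge\lambda$. Fix $z$ and write
$$e^{v(z)-v(zu)}=B(u)\,e^{-\lambda(1-u)}.$$
Since $v$ is convex, $B$ is nondecreasing, and $0<B(0)\le B(1)=1$. The function $(B(u)-B(0))e^{-\lambda(1-u)}$ is nonnegative and vanishes at 0, so its finite part integral is nonnegative. Hence $0\le A\le B(0)N(\lambda)$. It follows that $N(\lambda)\ge A\ge0$, that is, $\lambda\le\sigma$.

Now put $p=v'+\sigma/z=(\sigma-\lambda)/z\ge0$. Subtracting (9) from (10) gives
$$N'(\sigma)(z\sigma'-\sigma)=(\sigma-\lambda)N(\sigma).$$
Since $-\nu'/\nu=v'+b/z$, we obtain from (8)
$$\nu\Big(\frac p\nu\Big)'-p^2-v''=\frac{z\sigma'-\sigma+(\sigma-\lambda)(b-\sigma)}{z^2}=\frac{\sigma-\lambda}{z^2}\Big[\frac{N(\sigma)}{N'(\sigma)}+b-\sigma\Big]\ge0. \tag{11}$$

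Let $J(z)=\int_z^1g\nu$. Expand $\int_\varepsilon^1(J'+pJ)^2/\nu\ge0$ and integrate the cross term by parts. The boundary term is $-(J^2p/\nu)(\varepsilon)\le0$. Using (11) and letting $\varepsilon\to0$, we find
$$\int_0^1\frac{J^2v''}{\nu}\le\int_0^1g^2\nu. \tag{12}$$

Finally, $\omega=J/\nu$ is continuous on $[0,1]$, with $\omega(0)=0$. Semidefiniteness gives $a\ge2\omega g'-\omega^2v''$, and the inequality is strict near 0. Since $g(0)=J(1)=0$, we have $\int Jg'=\int g^2\nu$. Therefore, by (12),
$$\int_0^1a\nu>2\int_0^1g^2\nu-\int_0^1\frac{J^2v''}\nu\ge\int_0^1g^2\nu .\qquad∎$$

## 4 A multivariate Ibragimov theorem

**Theorem 3** *Let $h$ be a log-concave density on $\mathbb R^d$, and let $W$ be $\theta$-unimodal with $\theta\le\theta_*$. Then the density*
$$F(x)=E\,h(x-W)$$
*is single-peaked. It attains its maximum at a point $x^*$ for which*
$$h(x^*)\ge e^{\theta_*-1}\max h. \tag{13}$$
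*If $-\log h$ is regular, then $F$ has exactly one stationary point, and its Hessian there is negative definite.*

*Proof.* We may take $\theta=\theta_*$ and write $-W=U^{1/\theta}Z$.

Suppose first that $h=e^{-V}$ with $V$ regular; the normalization of $h$ plays no role in this part. Translate a given stationary point of $F$ to the origin. Fix a vector $e\ne0$ and put $\gamma=e\cdot\nabla V$. Stationarity gives $E[(\gamma h)(-W)]=0$, and hence
$$\partial_e^2F(0)=E\big[\{(\gamma^2-\partial_e^2V)h\}(-W)\big]\le E\big[\{((\gamma-\gamma(0))^2-\partial_e^2V)h\}(-W)\big]. \tag{14}$$
Condition on $Z=y$, and set
$$v(z)=V(zy),\qquad g(z)=\gamma(zy)-\gamma(0),\qquad a(z)=\partial_e^2V(zy).$$
The matrix in Lemma 2 is the Gram matrix of $e$ and $y$ with respect to the Hessian of $V$ at $zy$, so it is positive semidefinite. Lemma 1 gives $K(e^{-v};1)\le0$. By Lemma 2, the conditional expectation on the right of (14) is negative for every $y$. Thus every stationary point of $F$ is a nondegenerate local maximum.

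The function $F$ is positive and tends to 0 at infinity. Each trajectory of $\dot x=\nabla F(x)$ therefore stays in a compact set and converges to one of these isolated maxima. Their basins of attraction are open, disjoint and cover $\mathbb R^d$. Hence there is only one maximum, $x^*$. For $0<c<F(x^*)$, the flow carries the compact set $\{F\ge c\}$, within itself and in finite time, into a small ball about $x^*$ contained in that set. So $\{F\ge c\}$ is contractible.

To prove (13), again take $x^*=0$. Let $y$ maximize $h$, and put $\Lambda=\log(h(y)/h(0))$. Log-concavity gives $h(zy)/h(0)\ge e^{\Lambda z}$ on $[0,1]$, with equality at 0. By Lemma 1,
$$k_\theta(\Lambda)\le K\big(h(zy)/h(0);1\big)\le0=k_\theta(1-\theta_*),$$
so $\Lambda\le1-\theta_*$.

Now let $h=e^{-V}$ be arbitrary. Write $V=\sup_j\ell_j$ for a sequence of affine functions, the first $2d$ of which have the form $\pm c_0x_i-C$ with $c_0>0$. For $m\ge2d$, put
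$$V_m=\frac1m\log\Big(\frac1m\sum_{j\le m}e^{m\ell_j}\Big),\qquad h_m=e^{-V_m},\qquad F_m(x)=E\,h_m(x-W).$$
Each $V_m$ is regular, and
$$\max_{j\le m}\ell_j-\frac{\log m}{m}\le V_m\le V.$$
Thus $F_m\ge F$, and the functions $h_m$ and $F_m$ are bounded and tend to 0 at infinity, uniformly in $m$. If $x_m\to x$, possibly along a subsequence, then
$$\limsup h_m(x_m)\le h(x),\qquad\limsup F_m(x_m)\le F(x). \tag{15}$$
The second inequality follows from the first by Fatou's lemma. The same lemma shows that $F$ is upper semicontinuous, so $\{F\ge c\}$ is compact for $c>0$.

Let $O$ be an open neighborhood of a nonempty set $\{F\ge c\}$. By (15) and the uniform decay,
$$\{F\ge c\}\subset\{F_m\ge c\}\subset O$$
for large $m$. The middle set is contractible, so $F$ is single-peaked. Lastly, the maximizers of the $F_m$ form a bounded sequence. By (15), any limit point maximizes $F$ and satisfies (13). ∎

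Two exponential variables and two rays are enough to show that the constant is exact.

**Theorem 4** *Let $d\ge2$ and $\theta>\theta_*$. There are a log-concave density $h$ on $\mathbb R^d$ and a $\theta$-unimodal vector $W$ for which $F(x)=E\,h(x-W)$ is continuous and has a disconnected upper level set.*

*Proof.* Let $d=2$, and let $h(x)=e^{-x_1-x_2}$ on the closed positive quadrant. For $0<\delta<1$, put
$$w_\pm=\frac{1}{2\delta^2}(1\pm\delta,\;1\mp\delta).$$
Let $W=G_\theta w_\pm$, where the sign is chosen by an independent fair coin. On the quadrant, $F$ is proportional to
$$e^{-x_1-x_2}\big[\rho(\ell_+)+\rho(\ell_-)\big], \tag{16}$$
where
$$\rho(\ell)=\int_0^\ell t^{\theta-1}e^{(1-\delta^2)t}dt,\qquad\ell_\pm=2\min\Big(\frac{x_1}{1\pm\delta},\frac{x_2}{1\mp\delta}\Big).$$
Elsewhere $F=0$, so $F$ is continuous.

At the diagonal point $(u,u)$, expression (16) equals $2e^{-(1+\delta)\ell}\rho(\ell)$, with $\ell=2u/(1+\delta)$. This has a maximizer $\ell_0>0$, corresponding to $u=u_0$. Writing $\sigma=(1-\delta^2)\ell$, its derivative has the sign of
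$$e^\sigma-\frac{\sigma}{1-\delta}\int_0^1z^{\theta-1}e^{\sigma z}dz. \tag{17}$$
Suppose $\theta<1$. At $\delta=0$, expression (17) equals $-(1-\theta)k_\theta(\sigma)$ by (5), and this is positive on $[0,1-\theta]$ by (6). It remains positive there for small $\delta>0$. For such $\delta$,
$$(1-\delta^2)\ell_0>1-\theta.$$
If $\theta\ge1$, this inequality is automatic. In either case it says that $\rho''(\ell_0)>0$.

At the two points $(u_0\pm\varepsilon,u_0\mp\varepsilon)$, with $\varepsilon$ small, the exponential factor in (16) is unchanged and the arguments of $\rho$ are $\ell_0\pm2\varepsilon/(1+\delta)$. By strict convexity of $\rho$ near $\ell_0$, the common value of $F$ at these points exceeds its maximum on the diagonal. The corresponding upper level set meets both sides of the diagonal and misses the diagonal itself.

For $d>2$, multiply $h$ by a normal density in the remaining coordinates and append zeros to $W$. ∎

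## 5 Posterior densities of moments

Theorem 3 applies to Dirichlet posteriors once the total mass of the gamma measure is added as an extra coordinate. Only the prior mass outside the convex hull of the knots needs to be small.

**Theorem 5** *Let $P\sim\mathcal D(\alpha)$ and assume (2). Suppose that the knots $\mathbf x_1,\dots,\mathbf x_n$ do not lie in a hyperplane, and let $\mathcal C$ be their convex hull. If*
$$\alpha\{y:\psi(y)\notin\mathcal C\}\le\theta_*,$$
*then the posterior law of $\boldsymbol\mu(P)$ has a single-peaked density $f$. In particular, all the HPD regions $\{f\ge c\}$ are connected.*

*Proof.* Let $\alpha_0$ and $\alpha_1$ be the restrictions of $\alpha$ to $\{\psi\in\mathcal C\}$ and to its complement, and let $\theta$ be the total mass of $\alpha_1$. Integrate $(1,\psi)$ against independent gamma measures with shape measures $\alpha_0+\sum\delta_{y_i}$ and $\alpha_1$. Call the resulting vectors $X$ and $W$. By Theorem 1,
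$$X+W=G_a\cdot(1,\boldsymbol\mu), \tag{18}$$
where $a$ is the total mass of the posterior index, and $\boldsymbol\mu$ has the posterior law and is independent of $G_a$. The vector $W$ has the form $G_\theta\cdot(1,\zeta)$ with independent factors, so it is $\theta_*$-unimodal.

We show that $X$ has a log-concave density. Write $r(x)$ for the first coordinate of $x\in\mathbb R^{1+s}$, and $\mathcal K$ for the cone generated by the vectors $(1,\mathbf x_i)$. If $\alpha_0=0$, the density is $e^{-r(x)}T(x)$, where $T(x)$ is proportional to the volume of
$$\Big\{t\in[0,\infty)^n:\ \sum t_i(1,\mathbf x_i)=x\Big\}.$$
The function $T$ is log-concave. Translation of this polytope also shows that $T(x+w)\ge T(x)$ for $w\in\mathcal K$.

Adding an independent term $G_qw$, with $0<q\le1$ and $w\in\{1\}\times\mathcal C$, replaces $T$ by
$$\frac1{\Gamma(q+1)}\int_0^\infty T(x-u^{1/q}w)\,du .$$
The integrand is log-concave in $(x,u)$, because $u^{1/q}$ is convex and $T$ is nondecreasing in the direction $w$. By Theorem 2 the new function is log-concave, and it clearly keeps the monotonicity. Iteration, with large atoms split into parts, covers the case where $\psi$ takes finitely many values under $\alpha_0$. The general case follows from Theorem 2, on approximating $\psi$ uniformly on $\{\psi\in\mathcal C\}$ by simple functions with values in $\mathcal C$.

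Let $h$ be the density of $X$. By Theorem 3, $F(x)=E\,h(x-W)$ is single-peaked. Put $\kappa=a-s-1$, which is positive because $n\ge s+1$. By Theorem 1 and uniqueness of the version of $h$, the function $e^{r}h$ is homogeneous of degree $\kappa-\theta$. Integrating over $G_\theta$ shows that $e^rF$ is homogeneous of degree $\kappa$ and vanishes for $r\le0$. Hence
$$F(r,r\boldsymbol\mu)=\frac{r^\kappa e^{-r}}{\Gamma(a)}\,f(\boldsymbol\mu),\qquad r>0, \tag{19}$$
for a function $f$, which by (18) is a posterior density.

The factor $r^\kappa e^{-r}$ is largest at $r=\kappa$. Put $c'=c\,\kappa^\kappa e^{-\kappa}/\Gamma(a)$. Then $\pi(r,r\boldsymbol\mu)=\boldsymbol\mu$ maps $\{F\ge c'\}$ continuously onto $\{f\ge c\}$, and $\boldsymbol\mu\mapsto(\kappa,\kappa\boldsymbol\mu)$ is a continuous right inverse. In particular $\{f\ge c\}$ is compact. Given an open neighborhood $O$ of this set, contract $\{F\ge c'\}$ within $\pi^{-1}(O)$. Composition with the two maps contracts $\{f\ge c\}$ within $O$. ∎

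For moments, the knots do not lie in a hyperplane as soon as the sample has $s+1$ distinct values. Theorem 5 then applies whenever $\alpha(\mathbb R)\le\theta_*$. The conclusion carries over to the mean together with the central moments of orders 2 to $s$, and to the first $s$ cumulants, since these are homeomorphic reparametrizations with Jacobian 1. In particular, joint HPD regions for the mean and the variance are connected and have no holes.

When the base measure depends on a hyperparameter $u$, the posterior has the form
$$\int\mathcal D\Big(\alpha_u+\sum_{i=1}^n\delta_{y_i}\Big)\,Q(du) \tag{20}$$
for a probability measure $Q$ (Antoniak, 1974). A mixture of single-peaked densities may well have several peaks. The next theorem gives the exact prior mass up to which this cannot happen.

**Theorem 6** *(a) Suppose that every $\alpha_u$ satisfies (2) and has the same total mass $\theta\le\theta_*$, and that the knots do not lie in a hyperplane. Under (20), $\boldsymbol\mu(P)$ has a single-peaked density. This density has a mode $\boldsymbol\mu^*$ at which the BB density satisfies*
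$$M(\boldsymbol\mu^*)\ge e^{\theta_*-1}\max M>0.54\max M .$$

*(b) For every $\theta>\theta_*$, there are a mixture of two Dirichlet priors on $\mathbb R$, both of total mass $\theta$, and a sample with three distinct values, for which the first two moments have a continuous posterior density with a disconnected HPD region.*

*Proof.* (a) Let $X=\sum E_i(1,\mathbf x_i)$, with independent standard exponential variables $E_i$. Its density $h$ is log-concave, and
$$h(r,r\boldsymbol\mu)=\frac{r^{n-s-1}e^{-r}}{\Gamma(n)}\,M(\boldsymbol\mu). \tag{21}$$
Let $W=G_\theta\cdot(1,\zeta)$, where $\zeta$ is an independent copy of $\boldsymbol\mu(P)$ under $\int\mathcal D(\alpha_u)Q(du)$. Because the total mass does not depend on $u$, relations (18) and (19) hold with $a=n+\theta$. The end of the preceding proof shows that $f$ is single-peaked. By (19), the point $x^*$ of Theorem 3 projects to a mode of $f$. The bound now follows from (13) and (21).

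(b) Take $\delta$ and $w_\pm$ as in Theorem 4, and put $R=1/\delta$ and $\varepsilon=1/n$, with $n$ large. Give prior probability one half to each of the indices
$$\alpha_\pm=(\theta-3\varepsilon)\delta_{\pm R}+\varepsilon(\delta_{-1}+\delta_0+\delta_1).$$
Let the sample consist of $1$, $-1$ and $n-2$ zeros. It has the same positive probability under both components, so the posterior weights are again one half.

Use the coordinates $\xi=\frac n2(\mu_2+\mu_1,\,\mu_2-\mu_1)$. The posterior density is proportional to the continuous function
$$\sum_\pm\int t^{\theta-3\varepsilon-1}(\eta_1\eta_2)^\varepsilon\Big(1-\frac{t+\eta_1+\eta_2}{n}\Big)_+^{\,n-3+\varepsilon}dt,\qquad\eta=\xi-tw_\pm, \tag{22}$$
where each integral is over those $t>0$ for which $\eta_1,\eta_2>0$. For large $n$, the integrands are bounded by a fixed multiple of
$$(t^{\theta/2-1}+t^{\theta-1})\,e^{-(t+\eta_1+\eta_2)/4}.$$
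Apply dominated convergence along sequences $\xi_n$ which converge or tend to infinity. It shows that (22) converges uniformly to a constant multiple of the density $F$ of Theorem 4.

The function (22) is symmetric in $\xi_1$ and $\xi_2$. For large $n$, its value at the two points found in Theorem 4 exceeds its supremum on the diagonal. The corresponding HPD region is therefore disconnected. ∎

The construction in (b) depends on mixing two base measures. It leaves open whether a single Dirichlet prior of mass greater than $\theta_*$ can produce a disconnected HPD region for $s$ moments from a sample with at least $s+1$ distinct values.
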